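# Dual Sampling Gives a (3+ε)-Approximation for k-means in O(ndk log log k) Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search with sampled swaps is a standard way to improve a k-means++ seeding. The LSDS++ algorithm of Fan, Li and Li (2023) takes $O(k\log\log k)$ steps, with a stated expected cost of $O(nd)$ each, and guarantees an approximation ratio in the thousands. We show that, for every fixed $\varepsilon>0$, the same asymptotic budget suffices for an expected ratio of $3+\varepsilon$. This improves the ratio 26.64 known for $O(k\log\log k)$ sampled steps, and it is below the best published polynomial-time ratio that we know of, about 3.694. The core of the result is a procedure that turns any solution of cost $\Phi$ into one of expected cost at most $3\,opt_k+\varepsilon\Phi$, in expected time $2^{\mathrm{poly}(1/\varepsilon)}ndk$.

## 1. Introduction

In the k-means problem we are given a multiset $P$ of $n$ points in $\mathbb R^d$ and an integer $k\le n$. We seek a set $C\subset\mathbb R^d$ of at most $k$ centers that minimizes

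$$cost(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^2 .$$

The minimum is denoted by $opt_k$. Evaluating a single solution in the direct way takes $O(ndk)$ time. This paper asks how good a solution can be found in about that time, when both $k$ and $d$ may be large.

### 1.1. Approximation algorithms for k-means

Kanungo et al. (2004) proved that multi-swap local search is a $(9+\varepsilon)$-approximation, and that 9 is the limit of that method. Techniques based on linear programming lowered the ratio to 6.357 (Ahmadian et al., 2020), 5.912 (Cohen-Addad et al., 2022), $4+\varepsilon$ (Charikar et al., 2026) and $3+\ln2+\varepsilon$ (Anand et al., 2026). Coresets can make these algorithms nearly linear in $n$, but a large power of $k$ remains. At the other extreme, Dupré la Tour and Saulpic (2024) and Jiang et al. (2025) give almost-linear-time algorithms. They are faster than ours for large $k$, but their ratios are large constants.

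### 1.2. Seeding and sampled local search

The k-means++ seeding takes $O(ndk)$ time and has expected cost at most $8(\ln k+2)opt_k$ (Arthur and Vassilvitskii, 2007). Lattanzi and Sohler (2019) reached a constant ratio by appending $O(k\log\log k)$ steps of LocalSearch++, which swaps a sampled point for the best center. Choo et al. (2020) showed that $O(k)$ steps suffice. Beretta et al. (2023) proved the ratio 26.64 for $O(k\log\log k)$ steps. With multi-swaps they obtained 10.48 in time $nd\cdot\mathrm{poly}(k)$, and $9+\varepsilon$ in time that grows as $k^{O(1/\varepsilon^2)}$.

Fan et al. (2023) introduced *dual sampling*, in which the outgoing center is sampled as well. Their LSDS++ tests only a uniformly random center and the center nearest to the incoming point. Their main theorem gives expected cost $O(opt_k)$, with a constant above 2000, after $O(k\log\log k)$ steps of expected time $O(nd)$. They derive the time bound for the variant that tests only the random center.

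### 1.3. Our algorithm, result, and techniques

**Theorem 1.1.** *For every $\varepsilon\in(0,1)$ there is an algorithm that outputs at most $k$ centers $C$ with*

$$E[cost(P,C)]\le(3+\varepsilon)\,opt_k$$

*in expected time $O(ndk\log\log k)+2^{\mathrm{poly}(1/\varepsilon)}ndk$. For fixed $\varepsilon$, it makes $O(k\log\log k)$ local search steps of expected time $O(nd)$ each.*

We count arithmetic operations and read $\log\log k$ as at least 1. Nothing is assumed about the aspect ratio. When $d=\Omega(\log k)$, the factor $\log\log k$ can be removed (Theorem 4.4). The algorithm differs from LSDS++, and its hidden constants are very large, so the result is a theoretical one.

**Dual sampling on shifted points.** A step removes a uniformly random center and samples replacements near the points that suffer from the removal. As Fan et al. observed, removing a uniformly random center takes only $O(nd)$ expected time. The capture argument of Arya et al. (2004) and Kanungo et al. (2004) bounds the cost of a local optimum by $3\,opt_k$ plus a term that is *linear* in the vectors from the points to their centers. We run the search several times, and move each point away from the centers that served it earlier. The linear term then cancels on average, as in the analysis of online gradient descent (Zinkevich, 2003).

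**Few candidates.** The main obstacle to a fast algorithm is to propose good centers. Data points lose a constant factor. Averages of samples do not, but several samples rarely come from the same optimal cluster, which is one source of the power of $k$ in Beretta et al. (2023). We grow a list of $O_\varepsilon(k)$ candidates by short steps toward nearby points, as in the algorithm of Gilbert (1966), and we open a few random candidates permanently. The list need not contain approximate centroids. However, when the walk toward a centroid gets stuck, the points that could have advanced it are served well enough by the permanent centers.

**Analysis roadmap.** Section 2 uses the method of Ward (1963) to compute a price $\lambda$ at which surplus centers can always be removed. Section 3 builds the candidates. Section 4 analyzes the local search and proves the theorem. Allowing surplus centers and removing them later goes back to Li and Svensson (2016). The separate handling of isolated clusters follows Ostrovsky et al. (2012) and Awasthi et al. (2010), and our sampling weights are a form of sensitivity (Feldman and Langberg, 2011).

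## 2. Preliminaries

Throughout, $C_0$ is a given set of at most $k$ centers and $\Phi=cost(P,C_0)\ge opt_k$. We assume $\Phi>0$, since otherwise $C_0$ is optimal. The parameter $\delta\le10^{-3}$ is smaller than a suitable absolute constant, and $1/\delta$ is an integer. Constants in $O(\cdot)$ are absolute. Our goal is a solution of expected cost $3\,opt_k+O(\delta)\Phi$.

For a set $A$ of points, let $\mu(A)$ be its centroid and let $V(A)=cost(A,\mu(A))$ be its *variance*, with $V(\emptyset)=0$. We use the following folklore identity without further comment.

**Lemma 2.1.** *For every $z$, $\;cost(A,z)=V(A)+|A|\,\|z-\mu(A)\|^2$.*

The *Ward cost* of two disjoint sets is

$$V(A\cup A')-V(A)-V(A')=\frac{|A||A'|}{|A|+|A'|}\|\mu(A)-\mu(A')\|^2 .$$

Ward's method repeatedly merges the two parts of a partition that have the least Ward cost. Its successive merge costs are nondecreasing. Given the sizes and centroids of $m$ parts, the whole merge sequence can be computed in $O(m^2d)$ time (Murtagh, 1983; Müllner, 2011).

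**Lemma 2.2.** *If disjoint sets $A_1,\dots,A_t$ have pairwise Ward costs at least $\Delta$, then $\sum_i|A_i|\,\|\mu(A_i)-z\|^2\ge(t-1)\Delta$ for every $z$.*

*Proof.* Let $w=\sum_i|A_i|$. The minimum over $z$ equals

$$\frac1w\sum_{i<j}|A_i||A_j|\,\|\mu(A_i)-\mu(A_j)\|^2\ \ge\ \frac\Delta w\sum_{i<j}(|A_i|+|A_j|)=(t-1)\Delta.\qquad\square$$

### 2.1. Cells and blocks

**Definition 2.3 (Cells).** Partition $P$ by the nearest center of $C_0$, and split parts until there are exactly $k$ nonempty ones. Run Ward's method for as long as the total merge cost stays at most $120\Phi$. Let $h-1$ be the number of merges made, so that $1\le h\le k$. The remaining $k-h+1$ parts $B_j$ are the *cells*. Put

$$n_j=|B_j|,\qquad \mu_j=\mu(B_j),\qquad \theta=\frac{120\Phi}{h},\qquad \lambda=1.2\,\theta=\frac{144\Phi}{h},\qquad r_j^2=\frac{\theta}{n_j}.$$

If two or more cells remain, the next merge would be the most expensive of $h$ merges whose total exceeds $120\Phi$. So it would cost more than $\theta$. Therefore

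$$\sum_jV(B_j)\le121\Phi,\qquad\qquad \|\mu_i-\mu_j\|^2\ge r_i^2+r_j^2\quad(i\ne j).\tag{1}$$

**Definition 2.4 (Blocks and anchors).**

- A cell is *tight* if $V(B_j)\le\delta^2\theta$. The *block* of a tight cell is $I_j=\{p\in B_j:\|p-\mu_j\|\le r_j/100\}$.
- The *anchor* $\beta_j$ is $\mu(I_j)$ for a tight cell and $\mu_j$ otherwise. The set of anchors is $\mathcal B$, and $\beta(p)$ is the anchor of the cell of $p$.
- The block $I_j$ *sees* a point $z$ if $\|z-\beta_j\|<0.9\,r_j$.
- A point in no block is *loose*. A loose point $p\in B_j$ has weight $\sigma_p=\|p-\beta_j\|^2+\theta/n_j$. We write $\sigma(A)$ for the total weight of the loose points of $A$.

**Lemma 2.5.**

*(a) At most $2h/\delta^2$ cells are not tight, and every block has $|I_j|\ge0.99n_j$. Moreover $\sum_p\|p-\beta(p)\|^2\le363\Phi$ and $\sigma(P)=O(\Phi/\delta^2)$.*

*(b) For $i\neq j$, $\|\beta_i-\beta_j\|\ge0.98\,(r_i^2+r_j^2)^{1/2}$. Hence a block sees no anchor but its own, and any two blocks have Ward cost at least $\theta/2$.*

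*(c) At most five blocks see any given point.*

*Proof.* (a) The first two claims follow from Markov's inequality. For a tight cell, $|I_j|\,\|\beta_j-\mu_j\|^2\le V(B_j)$, so $cost(B_j,\beta_j)\le3V(B_j)$. The terms $\theta/n_j$ add up to $\theta$ in a cell that is not tight. For a loose point of a tight cell, $\theta/n_j\le10^4\|p-\mu_j\|^2$.

(b) This follows from (1), from $\|\beta_j-\mu_j\|\le r_j/100$, and from $|I_j|\ge0.99n_j$.

(c) If $I_j$ sees $z$, then $y_j=\mu_j-z$ has norm less than $0.91r_j$. For two such blocks, (1) gives $\|y_i-y_j\|^2>1.2(\|y_i\|^2+\|y_j\|^2)$. Thus $\langle y_i,y_j\rangle<-\frac15\|y_i\|\|y_j\|$. The sum of six unit vectors with this property would have negative squared norm. □

### 2.2. Merging cost and reassignment cost

The first lemma says that a surplus center costs at most $\lambda$.

**Lemma 2.6.** *Given any center set $C$, we can find in $O(nd|C|)$ time a set of at most $k$ centers of cost at most $cost(P,C)+\lambda(|C|-k)^+$.*

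*Proof.* If this bound is at least $\Phi$, return $C_0$. Otherwise run Ward's method on the partition induced by $C$ until at most $k$ parts remain, and return their centroids. We show by induction that each merge costs at most $\lambda$.

Before a merge there are at least $k+1$ parts $A$, and by induction their total variance is at most $\Phi$. By (1) and Minkowski's inequality,

$$\sum_A|A|\min_j\|\mu(A)-\mu_j\|^2\le(\sqrt\Phi+11\sqrt\Phi)^2=144\Phi .$$

Group the parts by the nearest $\mu_j$. There are at most $k-h+1$ groups. If $\Delta$ is the least Ward cost, Lemma 2.2 applied to each group gives $h\Delta\le144\Phi$. □

The second lemma allows us to ignore a small part of each cell.

**Lemma 2.7.** *Let $U\subseteq P$, and let $C$ contain the anchor of every cell with $|U\cap B_j|>2\delta n_j$. Then*

$$cost(U,C)\le3\sum_{p\in U}\|p-\beta(p)\|^2+12\delta\big(363\Phi+cost(P\setminus U,C)\big).$$

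*Proof.* Only the cells with $\beta_j\notin C$ need an argument. For $p\in U\cap B_j$ and $p'\in B_j\setminus U$,

$$cost(p,C)\le3\big(\|p-\beta_j\|^2+\|p'-\beta_j\|^2+cost(p',C)\big).$$

Average over $p'$, sum over $p$, and use $|U\cap B_j|\le4\delta|B_j\setminus U|$. □

## 3. Candidate Centers

Set

$$\gamma=\delta^{10},\qquad J=4/\delta^2,\qquad K_\ell=\gamma^{-4\ell-1},\qquad L_\ell=K_\ell/\gamma^2 .$$

Algorithm 1 builds point sets $Z_0\subseteq\dots\subseteq Z_J$. The list $N_\ell(p)$ consists of the $L_\ell$ points of $Z_\ell$ nearest to $p$, or of all of $Z_\ell$ if it has fewer points. Ties are broken by a fixed rule.

> **Algorithm 1** Candidate centers
>
> 1. Draw independent samples $Q_0,\dots,Q_J$. Each consists of $h/\gamma$ independent loose points, drawn with probability proportional to $\sigma_p$. (They are empty if no point is loose.) Set $Z_0=\mathcal B\cup Q_0$.
> 2. For $\ell=0,\dots,J-1$, obtain $Z_{\ell+1}$ by adding to $Z_\ell$ every point $z+\frac\delta4(y-z)$ such that either
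>    - $y\in Q_{\ell+1}$ and $z\in N_\ell(y)$, or
>    - $z\in Z_\ell\setminus\mathcal B$ and $y$ is the anchor of a block that sees $z$.
> 3. For $\ell=0,\dots,J$, put each point of $Z_\ell$ into $S$ independently with probability $\gamma/K_\ell$.
> 4. Let $P'$ consist of the points $p\in P$ such that, for every $\ell$, either $N_\ell(p)=Z_\ell$ or $N_\ell(p)\cap S\ne\emptyset$.
> 5. Let $F$ consist of (i) the points of $S$, (ii) the anchors of the cells with $|B_j\setminus P'|>\delta n_j$, and (iii) the anchors of the blocks that see no point of $Z_J\setminus\mathcal B$.
> 6. Return $P'$, the *permanent centers* $F$, the *free candidates* $Z=Z_J\setminus F$, and the lists $N_J(p)$.

**Lemma 3.1.**

*(a) $|Z_\ell\setminus\mathcal B|\le K_\ell h$ and $|Z|\le7K_Jh$. The algorithm takes $2^{\mathrm{poly}(1/\delta)}ndk$ time.*

*(b) $E|S\setminus\mathcal B|=O(\delta h)$. Each anchor lies in $S$ with probability at most $\gamma$. Each point of $P$ lies outside $P'$ with probability at most $\gamma$.*

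*(c) If $p\in P'$ and $z\in Z_\ell\setminus N_\ell(p)$, then $cost(p,F)\le\|p-z\|^2$.*

*Proof.* (a) By induction and Lemma 2.5(c),

$$|Z_{\ell+1}\setminus\mathcal B|\le6K_\ell h+L_\ell h/\gamma\le K_{\ell+1}h .$$

At most $5K_Jh+2h/\delta^2$ anchors are free. All lists are computed from the pairwise distances by linear-time selection.

(b) Condition on the sets $Z_\ell$. The three quantities are at most $(J+1)\gamma h$, $\sum_\ell\gamma/K_\ell$ and $(J+1)e^{-1/\gamma}$, respectively.

(c) The list $N_\ell(p)$ contains a point of $S$, and that point is at least as close to $p$ as $z$ is. □

The local search will compete with the following quantity.

**Definition 3.2.** For $Y\subseteq Z_J$, let

$$val(Y)=\sum_{p\in P'}\min\Big\{3\,cost(p,Y),\ \tfrac54\,cost(p,F)\Big\}+\lambda\big(|F\cup Y|-k\big)^+ .$$

We will find a set $Y$ whose value is about $3\,opt_k$. The construction is used only in the analysis.

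### 3.1. Simple clusters

We first show that the anchors take care of all but $O(h/\delta^4)$ clusters.

**Lemma 3.3.** *There is a partition $\mathcal O$ of $P$ into at most $k$ clusters, depending only on $P$ and the cells, with the following properties.*

*(a) No block is split, and $\sum_{O\in\mathcal O}V(O)\le opt_k+O(\delta)\Phi$.*

*(b) At least $k-O(h/\delta^4)$ clusters are "simple": each contains exactly one block $I_j$ and satisfies $cost(O,\beta_j)\le(1+O(\delta))V(O)$.*

*Proof.* (a) Let $C^*$ be an optimal solution. By (1), the open balls of radius $r_j/2$ around the points $\mu_j$ are disjoint. Call a cell *matched* if its ball contains exactly one point of $C^*$, and this point is within $r_j/4$ of $\mu_j$.

We have $\sum_jn_j\,cost(\mu_j,C^*)\le2(121\Phi+opt_k)$. So only $O(h)$ cells have no optimal center within $r_j/4$. Each of the other $k-O(h)$ balls contains an optimal center, so only $O(h)$ of them contain two or more. Thus $O(h)$ cells are unmatched.

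The block of a matched cell lies within one optimal cluster. Move each block of an unmatched cell, as a whole, to the optimal center $o$ nearest to $\mu_j$. A point $p$ of this block has $\|p-o\|\le cost(p,C^*)^{1/2}+2\|p-\mu_j\|$. Hence

$$\|p-o\|^2\le(1+\delta)\,cost(p,C^*)+(8/\delta)\|p-\mu_j\|^2 .$$

The total increase in cost is at most $\delta\,opt_k+O(h)\cdot8\delta\theta=O(\delta)\Phi$.

(b) Call a cluster $O$ *light* if $V(O)+\sigma(O)\le\delta^2\theta$. By Lemma 2.5(a), only $O(h/\delta^4)$ clusters are not light. By Lemmas 2.2 and 2.5(b), a cluster with $t$ blocks has variance at least $(t-1)\theta/2$. So the number of clusters that contain a block is at least the number of blocks minus $O(h)$, which is $k-O(h/\delta^2)$. It remains to show that a light cluster $O$ containing a block $I_j$ is simple.

It contains no second block, since $\delta^2\theta<\theta/2$. Let $o=\mu(O)$. Then $\|o-\beta_j\|^2\le V(O)/|I_j|\le2\delta^2r_j^2$. Every loose point $p\in O$ satisfies

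$$\|p-o\|+\sqrt{\sigma_p}\ge r_j/2 .$$

For $p\in B_j$ this holds because $\sigma_p\ge r_j^2$, and otherwise it follows from Lemma 2.5(b). Hence $|O\setminus I_j|\le8\delta^2n_j$.

Finally, $|I_j|(o-\beta_j)=\sum_{p\in O\setminus I_j}(p-o)$. By Cauchy–Schwarz,

$$|O|\,\|o-\beta_j\|^2\le\frac{|O|\,|O\setminus I_j|}{|I_j|^2}V(O)=O(\delta^2)V(O).\qquad\square$$

### 3.2. The remaining clusters

**Lemma 3.4.** *There is a random set $Y\subseteq Z_J$, determined by the run of Algorithm 1, such that $|Y\triangle\mathcal B|\le h/\delta^5$ always, and*

$$E[val(Y)]\le3\,opt_k+O(\delta)\Phi .$$

*Proof.* For each simple cluster $O$, put the anchor of its block into $Y$. The points of $O$ then pay at most $3(1+O(\delta))V(O)$ toward $val(Y)$. Now fix a cluster $O$ that is not simple. We choose at most one center $z$ for it, and we discard three sets $D_0,D_1,D_2$ of its loose points.

*Step 1: the starting point.* Choose a set $D_0$ of loose points of $O$ that minimizes $V(O\setminus D_0)+\sigma(D_0)/\delta^2$. Then $\sigma(D_0)\le\delta^2V(O)$. Let $O'=O\setminus D_0$. If $O'$ is empty, we are done with $O$. Otherwise translate so that $\mu(O')=0$.

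Among the points of $Q_0\cap O'$ and the anchors of the blocks in $O'$, let $z_0$ have the least norm. Let $D_1$ be the set of loose points of $O'$ with norm less than $\|z_0\|$. If there is no choice for $z_0$, set $D_1=O'$ and we are done with $O$.

In order of norm, the points of $D_1$ precede every sampled point of $O'$. So $\Pr[\sigma(D_1)>s]\le(1-s/\sigma(P))^{h/\gamma}$, and

$$E\,\sigma(D_1)\le\gamma\sigma(P)/h.\tag{2}$$

Let $O''=O'\setminus D_1$. Its *atoms* are its loose points and its blocks. The position of an atom is its centroid. Every atom has a position of norm at least $\|z_0\|$.

*Step 2: the walk.* Suppose that $z_\ell\in Z_\ell$ and $\|z_\ell\|\le\|z_0\|$. An atom at position $y$ *pulls* $z_\ell$ if both of the following hold:

- $\langle z_\ell,z_\ell-y\rangle>\delta\|y\|^2$;
- the atom is a loose point with $z_\ell\in N_\ell(y)$, or a block that sees $z_\ell$.

If $z_\ell$ is pulled by a block or by a loose point in $Q_{\ell+1}$, take one such atom and set $z_{\ell+1}=z_\ell+\frac\delta4(y-z_\ell)$. A block cannot pull its own anchor and sees no other anchor, so in both cases $z_{\ell+1}\in Z_{\ell+1}$. Since $\|y-z_\ell\|\le2\|y\|$,

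$$\|z_{\ell+1}\|^2<\|z_\ell\|^2-\frac{\delta^2}2\|y\|^2+\frac{\delta^2}4\|y\|^2\le\|z_\ell\|^2-\frac{\delta^2}4\|z_0\|^2 .$$

The walk therefore stops at some $\ell<J$. Put $z=z_\ell$ into $Y$, and let $D_2$ be the set of loose points that pull $z$.

At each level, the set of pulling loose points is independent of $Q_{\ell+1}$. If its weight is $s$, the walk stops there with probability at most $(1-s/\sigma(P))^{h/\gamma}$. The product of $s$ and this probability is at most $\gamma\sigma(P)/h$. Hence

$$E\,\sigma(D_2)\le J\gamma\sigma(P)/h.\tag{3}$$

*Step 3: the payments.* Give each $p\in O''$ the budget $3\langle p,p-z\rangle+3\delta\|p\|^2$. An atom $I$ at position $y$ then has a total budget of at least

$$3V(I)+|I|\big(3\langle y,y-z\rangle+3\delta\|y\|^2\big).$$

Since $\|y\|\ge\|z\|$, we have

$$3\langle y,y-z\rangle=\tfrac32\big(\|y-z\|^2+\|y\|^2-\|z\|^2\big)\ge\tfrac32\|y-z\|^2.\tag{4}$$

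In particular, every atom has a nonnegative budget. An atom outside $D_2$ does not pull $z$, so one of three cases applies.

- We have $\langle z,z-y\rangle\le\delta\|y\|^2$. Since $\|y-z\|^2=\langle y,y-z\rangle+\langle z,z-y\rangle$, the budget pays for $3\,cost(I,z)$.
- The atom is a loose point $p$ with $z\notin N_\ell(p)$. If $p\in P'$, then by (4) and Lemma 3.1(c) the budget pays for $\frac54cost(p,F)$. If $p\notin P'$, nothing is due.
- The atom is a block $I_j$ that does not see $z$. Then $\frac32|I_j|\,\|y-z\|^2\ge1.5\cdot0.99\cdot0.81\,\theta>\lambda$. We put $\beta_j$ into $Y$. By (4), the budget pays for $3\,cost(I_j,\beta_j)+\lambda$.

We use the third case for every block that does not see $z$.

To bound the total budget, let $o''=\mu(O'')$. We have $|O''|\,\|z\|^2\le\sum_{p\in O''}\|p\|^2\le V(O')\le V(O)$. By the choice of $D_0$,

$$|O''|\,\|o''\|^2\le V(O')-V(O'')\le\sigma(D_1)/\delta^2 .$$

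Using $|\langle o'',z\rangle|\le\delta\|z\|^2+\|o''\|^2/\delta$, the total budget is

$$3(1+\delta)\sum_{p\in O''}\|p\|^2-3|O''|\langle o'',z\rangle\le3(1+2\delta)V(O)+3\sigma(D_1)/\delta^3.\tag{5}$$

*Step 4: summing over the clusters.* There are $O(h/\delta^4)$ clusters that are not simple, and $\sigma(P)=O(\Phi/\delta^2)$. By (2) and (3), the sets $D_1$ have expected total weight $O(\delta^4)\Phi$, and the sets $D_2$ have expected total weight $O(\delta^2)\Phi$. By (5) and Lemma 3.3(a), the expected total of all payments so far is at most $3\,opt_k+O(\delta)\Phi$.

Let $D$ be the union of all discarded sets, so that $E\,\sigma(D)=O(\delta^2)\Phi$. Add to $Y$ the anchor of each cell with $|D\cap B_j|>\delta n_j$. There are at most $\sigma(D)/(\delta\theta)$ such cells, which is $O(\delta h)$ in expectation.

Apply Lemma 2.7 with $U=D\cup(P\setminus P')$ and $C=F\cup Y$. The payments bound $cost(P\setminus U,F\cup Y)$. Also $E\sum_{p\in U}\|p-\beta(p)\|^2\le E\,\sigma(D)+363\gamma\Phi$. So the points of $D$ contribute $O(\delta)\Phi$ to $E[val(Y)]$.

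*Step 5: counting the centers.* The set $Y$ consists of at most one center per cluster, the anchors whose price $\lambda$ was paid in Step 3, and the anchors added in Step 4.

Every anchor of type (iii) in $F$ already lies in $Y$. Indeed, either its block does not see the center of its cluster, or that center is its own anchor.

Only $O(h/\delta^4)$ cells do not have a block in a simple cluster. By Lemma 3.1(b) and Markov's inequality, the anchor of such a cell is of type (i) or (ii) with probability at most $\gamma+\gamma/\delta$. Together with the bound on $|S\setminus\mathcal B|$, this gives $E|F\setminus Y|=O(\delta h)$.

So the unpaid part of $\lambda(|F\cup Y|-k)^+$ has expectation $O(\delta h)\lambda=O(\delta)\Phi$. Finally, Lemma 3.3(b) gives $|Y\triangle\mathcal B|=O(h/\delta^4)\le h/\delta^5$. □

## 4. Local Search with Dual Sampling

It remains to find a set $C\subseteq Z$ whose penalized cost

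$$pen(C)=cost(P',F\cup C)+\lambda(|F|+|C|-k)^+$$

is not much larger than $val(Y)$. The search uses a smoothed penalty. Let $m_0=k-|F|$, and for an integer $m$ define

$$g(m)=\begin{cases}\lambda\delta^{-2}(1+\delta^2)^{m-m_0},&m\le m_0,\\ \lambda\delta^{-2}+\lambda(m-m_0),&m\ge m_0.\end{cases}$$

The function $g$ is increasing, and each of its increments is between 1 and $1+\delta^2$ times the previous one. Also

$$\lambda(m-m_0)^+\le g(m)\le\lambda(m-m_0)^++\lambda/\delta^2.\tag{6}$$

Given shifted points $x_p$ for $p\in P'$, the search decreases

$$\Psi(C)=\sum_{p\in P'}cost(x_p,F\cup C)+g(|C|).$$

When $Z\neq\emptyset$, put

$$q=\frac{(\delta^2/L_J)^{1/\delta}}{2|Z|(1+1/\delta)},\qquad M=\Big\lceil\frac1{\delta q}\Big\rceil\le2^{\mathrm{poly}(1/\delta)}k .$$

> **Algorithm 2** Refine$(P,C_0,\delta)$
>
> 1. Compute the cells and run Algorithm 1.
> 2. If $h<\delta^{-3}$ or $Z=\emptyset$, let $C$ minimize $pen$ among the subsets of $Z$ that differ from $\mathcal B\setminus F$ in at most $\delta^{-8}$ elements. Go to line 5.
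> 3. Set $u_p=0$ for all $p\in P'$. For $t=1,\dots,\delta^{-2}$:
>    - Set $x_p=p+u_p$. Draw $\tau$ uniformly from $\{0,\dots,M-1\}$.
>    - Starting from $\mathcal B\setminus F$, run $\tau$ steps of Algorithm 3 to obtain $C^t$.
>    - Let $c_p$ be the center of $F\cup C^t$ nearest to $x_p$, and let $v_p=c_p-p$.
>    - Update $u_p\leftarrow(1-\delta)u_p-\delta v_p/2$.
> 4. Let $C$ be the set $C^t$ with the least value of $pen$.
> 5. Apply Lemma 2.6 to $F\cup C$ and return the result.

> **Algorithm 3** One dual sampling step
>
> 1. With probability $1/2$, let $C'=C\cup\{z\}$ for a uniform $z\in Z$, and go to line 4.
> 2. If $C=\emptyset$, return $C$. Sample $c\in C$ and $j\in\{0,\dots,1/\delta\}$ uniformly. Set $C'=C\setminus\{c\}$.
> 3. Repeat $j$ times:
>    - Sample $p\in P'$ with probability proportional to $e_p=\big(cost(x_p,F\cup C')-cost(x_p,F\cup C)\big)^+$.
>    - Sample $z\in N_J(p)$ uniformly, and add it to $C'$ unless $z\in F$.
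> 4. Return $C'$ if $\Psi(C')<\Psi(C)$, and $C$ otherwise.

In line 3 of Algorithm 3, a repetition is skipped if all $e_p$ vanish. If $F\cup C'$ is empty, we take $e_p=1$ for all $p$.

In Sections 4.1 and 4.2 we condition on the run of Algorithm 1, so the set $Y$ of Lemma 3.4 is fixed.

### 4.1. Case 1: $h<\delta^{-3}$ or $Z=\emptyset$

**Lemma 4.1.** *In this case $pen(C)\le val(Y)$, and line 2 of Algorithm 2 takes $2^{\mathrm{poly}(1/\delta)}ndk$ time.*

*Proof.* By Lemma 3.4, the set $Y\setminus F$ is among those examined, and $pen(Y\setminus F)\le val(Y)$. By Lemma 3.1(a), $|Z|\le2^{\mathrm{poly}(1/\delta)}$. So $2^{\mathrm{poly}(1/\delta)}$ sets are examined. □

### 4.2. Case 2: $h\ge\delta^{-3}$ and $Z\neq\emptyset$

Let $A_0$ be the set of points $p\in P'$ with $\frac54cost(p,F)\le3\,cost(p,Y)$. For $p\in A_0$, let $z(p)$ be the point of $F$ nearest to $p$. For every other $p\in P'$, let $z(p)$ be the point of $Y$ nearest to $p$. In the latter case $cost(p,F)>\|p-z(p)\|^2$, so by Lemma 3.1(c),

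$$z(p)\in N_J(p)\setminus F\qquad(p\notin A_0).\tag{7}$$

Group the points outside $A_0$ by the value of $z(p)$. This gives *reference clusters* $A_1,\dots,A_{k^*}$ with distinct centers $z_1,\dots,z_{k^*}\in Z$.

We regard $u=(u_p)$ and $v=(v_p)$ as vectors in the Euclidean space $(\mathbb R^d)^{P'}$. Let $\Pi$ be the orthogonal projection that subtracts the mean within each $A_i$ for $i\ge1$, and is zero on $A_0$. Put

$$b_p=p-z(p),\qquad a=\Pi b .$$

Thus $a_p=p-\mu(A_i)$ for $p\in A_i$ with $i\ge1$. Note that $a$, $b$ and $\Pi$ are the same in all rounds.

**Lemma 4.2.** *Fix a shift $u$ and a state $C$. Let $c_p$ be the center of $F\cup C$ nearest to $x_p$, and let $v_p=c_p-p$. One step of Algorithm 3 decreases $\Psi$ in expectation by at least $\frac q2\Lambda$, where*

$$\begin{aligned}\Lambda={}&\|v-u\|^2+g(|C|)-\|b+u\|^2-2\langle a+\Pi u,a+v\rangle-g(k^*)\\&-\kappa\delta\big(\|v-u\|^2+\|b+u\|^2+g(k^*)\big)\end{aligned}$$

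*and $\kappa$ is an absolute constant. The step takes $O(nd/\delta)$ expected time.*

*Proof.* Write $s_p=\|x_p-c_p\|^2$ and $s_p^*=\|x_p-z(p)\|^2$. Their sums are $s=\|v-u\|^2$ and $s^*=\|b+u\|^2$.

*Capture.* For $i\ge1$, the cluster $A_i$ is *captured* by a center $c\in F\cup C$ that minimizes $\sum_{p\in A_i}\|x_p-c\|^2$, with ties broken arbitrarily. Let $\phi(p)$ be this center for $p\in A_i$, and let $\phi(p)=z(p)$ for $p\in A_0$. Define

$$R_p=\|x_p-\phi(p)\|^2-s_p\ge0,\qquad R=\sum_pR_p,\qquad G_i=\sum_{p\in A_i}(s_p-s_p^*).$$

The capturing center serves $A_i$ at least as well as $c_{p'}$ does on average over $p'\in A_i$. With $\bar x_i$ the mean of the $x_p$ over $A_i$, this gives

$$\sum_{p\notin A_0}R_p\le2\sum_{i\ge1}\sum_{p\in A_i}\langle x_p-\bar x_i,c_p\rangle=2\langle a+\Pi u,a+v\rangle .$$

On $A_0$ we have $R_p=s_p^*-s_p$. Therefore

$$\sum_{i\ge1}G_i-R\ \ge\ s-s^*-2\langle a+\Pi u,a+v\rangle.\tag{8}$$

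Writing $c_p=x_p+(c_p-x_p)$ shows that $2\sum_{p\in A_i}\langle x_p-\bar x_i,c_p\rangle\le\sum_{p\in A_i}(3\|x_p-\bar x_i\|^2+s_p)$. Hence also $R\le3s^*+s$.

*Test moves.* Call $c\in C$ *heavy* if it captures more than $1/\delta$ clusters. For every other $c\in C$ we define one move. Remove $c$, and call the clusters that it captures *pending*. While the pending clusters hold more than a $\delta$ fraction of $\sum_pe_p$, take the pending cluster $A_i$ with the largest share, add $z_i$, and recompute the $e_p$. The cluster $A_i$ is then no longer pending.

Each chosen cluster holds at least a $\delta^2$ fraction of $\sum_pe_p$. By (7), Algorithm 3 picks its center next with probability at least $\delta^2/L_J$. So the whole move is proposed with probability at least $q$.

For each $z_i$ that is not added in any of these moves, we take the move that only adds $z_i$. It too is proposed with probability at least $q$. All these proposals are disjoint events.

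Give weight $\omega=(1+2\delta)/(1-\delta)\le2$ to the moves that remove a center and add none. Give weight 1 to all other moves.

*Change in the connection cost.* Adding $z_i$ alone changes it by at most $-G_i$.

In the move of $c$, the points of a cluster $A_i$ whose center is added can go to $z_i$, which contributes $-G_i$. Any other point loses at most $e_p$, evaluated at the end of the move, and $e_p=0$ unless $c_p=c$. If $\phi(p)\ne c$, then $e_p\le R_p$. If $p$ belongs to a cluster whose center was added, then $e_p\le s_p^*$. By the stopping rule, the clusters that are still pending therefore lose at most $2\delta\sum_{p:\,c_p=c}(R_p+s_p^*)$.

Each $z_i$ is added exactly once, in a move of weight 1. So the weighted sum of the changes is at most

$$-\sum_{i\ge1}G_i+\omega\big(R+2\delta(R+s^*)\big).\tag{9}$$

*Change in the penalty.* Let $\pi=g(|C|)-g(|C|-1)$. A net addition of $j$ centers, with $0\le j\le1/\delta$, raises $g$ by at most $(1+\delta^2)^{1/\delta}\pi j\le(1+2\delta)\pi j$. Adding a center that is already present only helps.

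Let $\nu_0$ be the number of moves that add nothing, and let $\nu_1$ be the number of heavy centers. Let $\nu$ be the total net addition over the moves of weight 1. Then

$$\nu=k^*-|C|+\nu_0+\nu_1 .$$

The clusters captured by heavy centers are added singly, so $\nu_1\le\delta\nu$. The weighted sum of the changes in $g$ is thus at most

$$(1+2\delta)\pi\nu-\omega\pi\nu_0\le\omega\pi(k^*-|C|)\le\omega\big(g(k^*)-g(|C|)\big),\tag{10}$$

where the last step uses the convexity of $g$.

By (8), (9), (10) and $R\le3s^*+s$, the weighted sum of the decreases of $\Psi$ is at least $\Lambda$. The weights are at most 2, and moves that do not improve $\Psi$ are rejected. This proves the first claim.

*Time.* We store the nearest center of each $x_p$ in $F$ and in $F\cup C$. A uniform $c\in C$ serves at most $n/|C|$ points in expectation, and each of them is reassigned in $O(|C|d)$ time. Each addition takes $O(nd)$ time. □

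We now average over the rounds.

**Lemma 4.3.** *In Case 2, $\;E[pen(C)]\le(1+O(\delta))\,val(Y)+O(\delta)\big(\Phi+\lambda|S\setminus\mathcal B|\big)$.*

*Proof.* Write $\Phi'=\Phi+\lambda|S\setminus\mathcal B|$. In this case $\lambda/\delta^2\le144\delta\Phi$.

Consider one round, and condition on its shift $u$. By Lemma 2.5(a) and (6), the initial value of $\Psi$ is $O(\Phi'+\|u\|^2)$. Since $\Psi\ge0$, summing Lemma 4.2 over $M$ steps shows that the state $C^t$ at the random time $\tau$ satisfies

$$E[\Lambda]\le O(\delta)(\Phi'+\|u\|^2).$$

Let $H=2\,\mathrm{Id}+2\Pi$, a symmetric operator with eigenvalues in $\{2,4\}$. Expanding the squares in $\Lambda$ gives

$$E\big[\|v\|^2+g(|C^t|)\big]\le g(k^*)+\|b\|^2+2\|a\|^2+2\langle u,a+b\rangle+E\langle2a+Hu,v\rangle+\mathrm{err},\tag{11}$$

where $\mathrm{err}=O(\delta)\big(E\|v\|^2+\|u\|^2+\|b\|^2+g(k^*)+\Phi'\big)$.

Let $u'$ be the next shift. The update rule says that $v=-2u-\frac2\delta(u'-u)$. Define

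$$\Gamma(u)=2\langle a,u\rangle+\tfrac12\langle u,Hu\rangle .$$

Its gradient is $2a+Hu$, so

$$\Gamma(u')-\Gamma(u)\le\langle2a+Hu,u'-u\rangle+2\|u'-u\|^2 .$$

Since $u'-u=-\delta(u+v/2)$, we obtain

$$\begin{aligned}2\langle u,a+b\rangle+\langle2a+Hu,v\rangle
&\le2\langle u,b-a\rangle-2\langle u,Hu\rangle+\tfrac2\delta\big(\Gamma(u)-\Gamma(u')\big)+4\delta\|u+v/2\|^2\\
&\le\tfrac14\|b-a\|^2+\tfrac2\delta\big(\Gamma(u)-\Gamma(u')\big)+4\delta\|u+v/2\|^2 .\end{aligned}\tag{12}$$

The second line uses $\langle u,Hu\rangle\ge2\|u\|^2$.

Insert (12) into (11), and average over the $\delta^{-2}$ rounds. We have $\Gamma(0)=0$ and $\Gamma\ge-\|a\|^2$. So the terms with $\Gamma$ telescope, and their average is at most $2\delta\|a\|^2$.

By convexity, $\|u'\|^2\le(1-\delta)\|u\|^2+\delta\|v\|^2/4$. So the average of $\|u\|^2$ is at most a quarter of the average of $\|v\|^2$. The error terms in $\|u\|^2$ and $\|v\|^2$ can therefore be moved to the left side. It follows that the average of $E[\|v\|^2+g(|C^t|)]$ over the rounds is at most

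$$(1+O(\delta))\Big(g(k^*)+\|b\|^2+2\|a\|^2+\tfrac14\|b-a\|^2\Big)+O(\delta)\Phi'.\tag{13}$$

On $A_0$ we have $a=0$, so the three norms contribute $\frac54\|b_p\|^2$ for each $p\in A_0$. Outside $A_0$, the vectors $a$ and $b-a$ are orthogonal, so the norms contribute at most $3\sum_{p\notin A_0}\|b_p\|^2$. By (6) and $|F|+k^*\le|F\cup Y|$, the large parenthesis in (13) is at most $val(Y)+144\delta\Phi$.

Finally, $pen(C^t)\le\|v\|^2+g(|C^t|)$ in every round, and $C$ is the best of the sets $C^t$. □

### 4.3. Putting the parts together

**Theorem 4.4.** *Let $\varepsilon\in(0,1)$.*

*(a) For a suitable $\delta=\Theta(\varepsilon)$ and any set $C_0$ of at most $k$ centers, Algorithm 2 returns at most $k$ centers of expected cost at most*

$$3\,opt_k+\varepsilon\,cost(P,C_0).$$

*It makes at most $2^{\mathrm{poly}(1/\varepsilon)}k$ local search steps and takes $2^{\mathrm{poly}(1/\varepsilon)}ndk$ expected time.*

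*(b) A solution of expected cost at most $(3+\varepsilon)opt_k$ can be computed in expected time*

$$O\big(nk\min\{d\log\log k,\ d+\log k\}\big)+2^{\mathrm{poly}(1/\varepsilon)}ndk .$$

*Proof.* (a) Lemmas 3.1(b), 3.4, 4.1 and 4.3 give $E[pen(C)]\le3\,opt_k+O(\delta)\Phi$. Since $F$ contains the anchors of type (ii), Lemma 2.7 applies with $U=P\setminus P'$. It gives

$$E[cost(P\setminus P',F\cup C)]\le O(\gamma+\delta)\Phi+12\delta\,E[pen(C)]=O(\delta)\Phi .$$

By Lemma 2.6, the output has at most $k$ centers and expected cost at most $3\,opt_k+O(\delta)\Phi$.

The cells take $O(ndk)$ time. All center sets lie in $Z_J$, which has size at most $2^{\mathrm{poly}(1/\delta)}k$. So the initial assignment in each round and the final merging take $2^{\mathrm{poly}(1/\delta)}ndk$ time. Lemmas 3.1(a), 4.1 and 4.2 account for the rest.

(b) Start from k-means++, and apply (a) with accuracy $1/2$ repeatedly. After $i$ calls the expected cost is at most

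$$\big(6+2^{-i}\cdot8(\ln k+2)\big)opt_k .$$

After $O(\log\log k)$ calls this is at most $7\,opt_k$. One more call with accuracy $\varepsilon/7$ gives $(3+\varepsilon)opt_k$. This proves the first time bound, and with it Theorem 1.1.

For the second bound we use a different seeding. Run k-means++ followed by $k$ steps of LocalSearch++, and keep the better of this solution and an independent run of k-means++. The result has expected cost $O(opt_k)$ (Choo et al., 2020, Theorem 1 and Section 3.3). As they suggest, let each point keep its distances to the centers in a search tree. A step then computes $n$ distances, makes $O(n)$ tree operations, and finds the best swap from the two nearest centers of each point. So the seeding takes $O(nk(d+\log k))$ time. A single call to (a) with accuracy $\Theta(\varepsilon)$ completes the proof. □

## 5. Conclusion

The time bound stated for LSDS++ is enough for an expected approximation ratio of $3+\varepsilon$. Given any constant-factor seeding, $O_\varepsilon(k)$ dual sampling steps and $O_\varepsilon(ndk)$ time suffice. We have not optimized the constants, which rule out a direct implementation, and we report no experiments. It remains open whether the dependence on $1/\varepsilon$ can be made polynomial, and whether a ratio below 3 is possible in the same time.

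## References

S. Ahmadian, A. Norouzi-Fard, O. Svensson, and J. Ward. Better guarantees for k-means and Euclidean k-median by primal-dual algorithms. *SIAM J. Comput.*, 49(4), 2020.

A. Anand, M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, A. Sharma, and E. van Wijland. Spectral dual fitting for k-means. arXiv:2607.14654, 2026.

D. Arthur and S. Vassilvitskii. k-means++: the advantages of careful seeding. In *SODA*, 2007.

V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.*, 33(3), 2004.

P. Awasthi, A. Blum, and O. Sheffet. Stability yields a PTAS for k-median and k-means clustering. In *FOCS*, 2010.

L. Beretta, V. Cohen-Addad, S. Lattanzi, and N. Parotsidis. Multi-swap k-means++. In *NeurIPS*, 2023.

M. Charikar, V. Cohen-Addad, R. Gao, F. Grandoni, E. Lee, and E. van Wijland. A (4+ε)-approximation for Euclidean k-means via non-monotone dual-fitting. In *STOC*, 2026.

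D. Choo, C. Grunau, J. Portmann, and V. Rozhoň. k-means++: few more steps yield constant approximation. In *ICML*, 2020.

V. Cohen-Addad, H. Esfandiari, V. Mirrokni, and S. Narayanan. Improved approximations for Euclidean k-means and k-median, via nested quasi-independent sets. In *STOC*, 2022.

M. Dupré la Tour and D. Saulpic. Almost-linear time approximation algorithm to Euclidean k-median and k-means. Preprint, 2024.

C. Fan, P. Li, and X. Li. LSDS++: dual sampling for accelerated k-means++. In *ICML*, 2023.

D. Feldman and M. Langberg. A unified framework for approximating and clustering data. In *STOC*, 2011.

E. G. Gilbert. An iterative procedure for computing the minimum of a quadratic form on a convex set. *SIAM J. Control*, 4(1), 1966.

S. H.-C. Jiang, Y. Jin, J. Lou, and P. Lu. Local search for clustering in almost-linear time. arXiv:2504.03513, 2025.

T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. *Computational Geometry*, 28(2–3), 2004.

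S. Lattanzi and C. Sohler. A better k-means++ algorithm via local search. In *ICML*, 2019.

S. Li and O. Svensson. Approximating k-median via pseudo-approximation. *SIAM J. Comput.*, 45(2), 2016.

D. Müllner. Modern hierarchical, agglomerative clustering algorithms. arXiv:1109.2378, 2011.

F. Murtagh. A survey of recent advances in hierarchical clustering algorithms. *The Computer Journal*, 26(4), 1983.

R. Ostrovsky, Y. Rabani, L. J. Schulman, and C. Swamy. The effectiveness of Lloyd-type methods for the k-means problem. *J. ACM*, 59(6), 2012.

J. H. Ward. Hierarchical grouping to optimize an objective function. *J. Amer. Statist. Assoc.*, 58(301), 1963.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
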